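\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newtcolorbox{pseudocode}{colback=white,colframe=black,boxrule=0.5pt,arc=0pt,fontupper=\small}

\title{The Symmetric Binary Perceptron Is Not Collision Resistant\\ at Any Compressing Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

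\begin{document}
\maketitle

\begin{abstract}
The symmetric binary perceptron maps $\bx\in\{\pm1\}^n$ to the $m$ bits $\sign(\kappa-|(\bA\bx)_i|)$, where $\bA$ is a Gaussian matrix. Benedetti et al.\ asked whether this map is collision resistant for some width $\kappa$ and some compressing density $\alpha=m/n<1$.

We show that it is not. For every fixed $\kappa>0$ and $\alpha\le1$, an offline algorithm using $O(n^2)$ real arithmetic operations finds, with high probability, a collision with $|\bx^\top\by|\le(1-\delta_0)n$. Here $\delta_0>0$ is a small absolute constant. The same method finds such collisions for the sign activation at every $\alpha\le2$, and for one uniformly random threshold per neuron at every $\alpha\le1$. The last result disproves, at distance $\delta_0$, the hardness conjecture of Benedetti et al.

The algorithm does not aim at a prescribed output. It moves the margins away from the thresholds and lets each neuron settle on either side. The main step is an explicit supersolution of a Fokker--Planck equation, which shows that this is feasible at density one for every $\kappa$.
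\end{abstract}

\section{Introduction}

How simple can the activation of a collision-resistant neural net be? Benedetti et al.~\cite{BBM26} proved that activations with many random oscillations defeat online collision finders. They left open whether hardness already appears with one or two sign changes per neuron.

We use their model. The weights $\bA\in\R^{m\times n}$ are independent $\cN(0,1/n)$ variables, the density is $\alpha=m/n$, and the network computes
\[
\bx\mapsto\varphi(\bA\bx)\in\{\pm1\}^m,\qquad \bx\in\{\pm1\}^n .
\]
The entries of $\bA\bx$ are the \emph{margins}. A \emph{$\delta$-extensive collision} is a pair $\bx,\by$ with equal outputs and $|\bx^\top\by|\le(1-\delta)n$. This excludes the pair $(\bx,-\bx)$, which collides under any even activation. We consider the three activations of~\cite{BBM26}:
\begin{itemize}
\item the \emph{asymmetric binary perceptron} (ABP), $\varphi(z)=\sign(z)$;
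\item the \emph{symmetric binary perceptron} (SBP), $\varphi(z)=\sign(\kappa-|z|)$;
\item the \emph{randomized oscillating activation}, $\varphi_i(z)=\prod_{j=1}^K\sign(z-t_{ij})$, whose public thresholds $t_{ij}$ are independent and uniform on $[-\kappa,\kappa]$.
\end{itemize}

The collision finder of~\cite{BBM26} needs $\alpha$, $\kappa\sqrt\alpha$ and $\delta$ to be small constants. Their lower bound needs $\kappa$ and $K$ to be large. We show that the range of easy densities extends all the way to $\alpha=1$ for the ABP, for every SBP, and for $K=1$. So no hardness theorem against polynomial-time algorithms can cover these activations at a compressing density and small $\delta$.

\subsection{A Stochastic Control Perspective}

Most perceptron algorithms look for a preimage of a prescribed output~\cite{KR98,BS20,ALS22,LSZ25}. The collision finder of~\cite{BBM26} also works this way. This approach is limited by the storage capacity. For the ABP the capacity is about $0.833$, and the algorithm of Zhang and Sun~\cite{ZS26} reaches $0.762$. For the SBP with balanced outputs ($\kappa\approx0.675$), the expected number of preimages of a prescribed output is only one at $\alpha=1$.

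A collision finder needs less. It is enough to keep the margins away from the thresholds, on either side, and the output can be left to the dynamics. This is a question about the empirical distribution of the margins. Huang, Sellke and Sun~\cite{HSS26} characterized the distributions that Lipschitz algorithms can reach, in terms of a stochastic control problem; see Montanari and Zhou~\cite{MZ24} for inputs on the sphere. Both works build on incremental message passing~\cite{Mon19}. Zhang and Sun~\cite{ZS26} solved the corresponding control problem for ABP preimages.

We use this framework, and make no claim to it. It does not by itself say whether collisions can be found at a given density. We supply a feasible control for every $\kappa$ at $\alpha=1$, and a procedure that turns the resulting approximate solution into an exact collision.

\subsection{Result I: Collisions for the Symmetric Binary Perceptron}

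The Open Question of~\cite{BBM26} asks whether the SBP resists polynomial-time collision finders for some $\alpha<1$ and some intermediate range of $\kappa$. The authors single out $\kappa\approx0.675$, $\alpha\approx0.9$ as an unresolved case. The answer is negative.

\begin{theorem}[SBP Collisions]\label{thm:sbp}
There is an absolute constant $\delta_0>0$ with the following property. For every fixed $\kappa>0$ and $\alpha\in(0,1]$, a randomized algorithm using $O(n^2)$ real arithmetic operations outputs a $\delta_0$-extensive collision for the SBP with probability $1-o(1)$.
\end{theorem}

This is consistent with the known evidence for the hardness of the SBP~\cite{GKPX22,VV25}, which concerns preimages of a given output.

\subsection{Result II: Counterexamples to the Hardness Conjecture}

Conjecture~1.4 of~\cite{BBM26} concerns the randomized oscillating activation. It predicts, for any fixed $K$, $\kappa$ and $\delta$, that $\delta$-extensive collisions are hard to find above some density $\alpha_\star<1$. We give two families of counterexamples.

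\begin{theorem}[One Threshold or a Narrow Window]\label{thm:conj}
There are absolute constants $\delta_0,\kappa_0>0$ such that, in each of the following cases, a randomized algorithm using $O(n^2)$ real arithmetic operations outputs a $\delta_0$-extensive collision with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] The density $\alpha\in(0,1]$ is fixed, and $\varphi$ is the randomized oscillating activation with $K=1$ and any fixed $\kappa>0$.
\item[(b)] The density $\alpha\in(0,2]$ is fixed, and every $\varphi_i$ is constant on $(-\infty,-\kappa_0)$ and constant on $(\kappa_0,\infty)$.
\end{enumerate}
\end{theorem}

Part (b) covers every $K$ when $\kappa\le\kappa_0$, as well as the SBP with $\kappa=o(1)$. It also covers the ABP, for which Fact~1.1 of~\cite{BBM26} records a heuristic second-preimage attack at $\alpha<1.1$. Our guarantee is rigorous and holds up to $\alpha=2$. By a first-moment bound~\cite{GD89}, a random ABP input has no colliding partner at extensive distance once $\alpha$ exceeds about $1.45$. Hence collisions remain easy to find at densities where such second preimages do not exist.

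The results have three limitations. The constant $\delta_0$ is very small, and we do not find nearly orthogonal collisions. The algorithm is offline, so it does not rule out online lower bounds. Finally, it attacks the network itself. Its outputs need not be codewords if an error-correcting code is placed in front of the network, as proposed in~\cite{BBM25,BBM26}.

\begin{quote}
\noindent{\bf Open Question.} \emph{Can the randomized oscillating activation with $K=3$ be broken in polynomial time for every $\kappa$ and every $\alpha<1$?}
\end{quote}

\paragraph{Paper Organization.} Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:prelim} defines a one-dimensional property of a threshold set, which we call avoidability. Section~\ref{sec:alg} shows that avoidability yields a collision finder. Section~\ref{sec:avoid} establishes avoidability and deduces both theorems.

\section{Technical Overview}\label{sec:overview}

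\subsection{From Martingales to Collisions}

The algorithm grows $\bx$ from the center of the cube to a vertex, with time $t=\|\bx\|^2/n$. If the increments ignore $\bA$, a typical margin is a Brownian motion $B_t$. By correlating the increments with $\bA$, one can make it follow $M_t=\int_0^t\sigma\,dB$ instead, provided that
\[
\alpha\,\E(\sigma_t-1)^2<\cos(\pi t/2).
\]
We call $\E(\sigma_t-1)^2$ the \emph{cost} and $\cos(\pi t/2)$ the \emph{budget}. The budget vanishes linearly in the remaining time $\tau=1-t$, because few coordinates of $\bx$ can still move.

We use the budget to make the density of $M_1$ vanish linearly at each threshold. Then only $O(s^2n)$ margins lie within distance $s$ of a threshold. A reserve of $\Theta(s^2n)$ columns is enough to protect these margins, and it moves a typical margin by only $\Theta(s)$. We complete the reserved coordinates in two different ways and obtain a collision.

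\subsection{Avoiding Two Thresholds}

If $M_t$ has density $\rho_t$ and $\sigma$ is a function of time and position, then $\eta=\sigma^2\rho$ satisfies $\partial_t\rho=\frac12\partial_x^2\eta$. The cost is $\int(\sqrt\eta-\sqrt\rho)^2$. We therefore design $\rho$ and $\eta$ and read off $\sigma$, as in Dupire's formula~\cite{Dup94}.

For one threshold there is a self-similar solution that ends at $a|x|$ and costs exactly $a\tau/2$ on each side. Two thresholds interact, and we have no such formula for them. But a supersolution suffices, since it bounds both the density and the cost from above. We follow the self-similar solution around the nearest threshold. The kink that this creates at the origin has the right sign when $\sqrt\tau\le4\kappa/7$. For larger $\tau$ we keep the density between the thresholds fixed, which raises the cost bound by only two percent. The bound is uniform in $\kappa$.

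This handles $t\ge0.84$. Before that time, we must reach some probability density that lies below the supersolution. We do so by dilating a fixed shape from a point. The cost of dilation depends on just two integrals of the shape, and eleven piecewise linear shapes cover all $\kappa$.

\section{Preliminaries and Definitions}\label{sec:prelim}

We fix $\alpha>0$ and let $n\to\infty$ with $m/n\to\alpha$. ``With high probability'' means with probability $1-o(1)$ over the weights, thresholds and coins. We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function, and $\|\cdot\|$ for the Euclidean norm. Algorithms compute with real numbers. They may sample Gaussian and uniform variables, and evaluate square roots and $\Phi$. They may use a finite table of constants that depends on $\alpha$ and $\kappa$ but not on $n$.

\begin{definition}[Avoidable Set]\label{def:avoid}
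A set $\Theta\subset\R$ of one or two points is \emph{$\alpha$-avoidable} if the following holds for every $s\in(0,0.1)$. On some filtered probability space there are a Brownian motion $B$ and a martingale $M_t=\int_0^t\sigma\,dB$ satisfying:
\begin{enumerate}
\item \emph{(Budget)} $\alpha\,\E(\sigma_t-1)^2\le0.99\cos(\pi t/2)$ for almost every $t\in[0,1]$;
\item \emph{(Avoidance)} $\Pr[\dist(M_1,\Theta)\le u]\le200u^2$ for every $u\ge s$.
\end{enumerate}
\end{definition}

An $\alpha$-avoidable set is also avoidable at every smaller density. We use two standard tools.

\begin{lemma}[Gaussian Estimates]\label{lem:gauss}
If $G\sim\cN(0,1)$ and $u\ge0$, then $\E(|G|-u)_+^2\le e^{-u^2/2}$. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. If $G,G'$ are jointly Gaussian, standard, and have correlation $v$, then $\E[\sign(G)\sign(G')]=\frac2\pi\arcsin v$.
\end{lemma}

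\begin{lemma}[Superposition Principle~\cite{Fig08,Tre16}]\label{lem:super}
Let $(\mu_t)_{0\le t\le T}$ be a weakly continuous family of probability measures on $\R$. Let $\sigma\ge0$ be a Borel function with $\int_0^T\!\int\sigma^2\,d\mu_t\,dt<\infty$. Suppose that $\partial_t\mu=\frac12\partial_x^2(\sigma^2\mu)$ in the sense of distributions. Then $dX_t=\sigma(t,X_t)\,dB_t$ has a weak solution with $X_t\sim\mu_t$ for every $t$.
\end{lemma}

\section{Finding Collisions for Avoidable Thresholds}\label{sec:alg}

This section reduces collision finding to Definition~\ref{def:avoid}.

\begin{theorem}[Collisions from Avoidability]\label{thm:reduction}
There is an absolute constant $s>0$ such that the following holds for every $\alpha\in(0,2]$. Fix a finite list of sets $\Theta$ such that $c\,\Theta$ is $\alpha$-avoidable for all $c\in[1,2]$. Let $\Theta_1,\dots,\Theta_m$ be independent draws from a fixed distribution on this list, independent of $\bA$. Given these sets and $\bA$, an algorithm using $O(n^2)$ operations outputs $\bx,\by\in\{\pm1\}^n$ such that, with high probability:
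\begin{enumerate}
\item $|\bx^\top\by|\le(1-3s^2)n$;
\item for every $i$, the segment from $(\bA\bx)_i$ to $(\bA\by)_i$ is at distance at least $s/3$ from $\Theta_i$.
\end{enumerate}
\end{theorem}

The algorithm has two routines. $Steer$ assigns almost all coordinates. $Refine$ assigns the remaining ones and is run twice.

\subsection{Steering the Margins}

The first routine is a version of the alternating-product algorithm of~\cite{ZS26}, where the budget $\cos(\pi t/2)$ also appears. We need each row to carry side information, so we include a proof. It uses Gaussian conditioning in the manner of~\cite{Bol14}.

Fix times $0=t_0<\dots<t_T=1$. Let $\xi_1,\dots,\xi_T$ be independent standard Gaussians, and let $\omega$ be a random vector independent of them. For $1\le l<T$, let $H_l=H_l(\omega,\xi_1,\dots,\xi_l)$ be pairwise orthogonal in $L^2$, with
\begin{equation}\label{eq:discrete}
\alpha\,\E H_l^2\le\int_{t_l}^{t_{l+1}}\cos(\pi t/2)\,dt .
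\end{equation}
Each row $i$ receives an independent copy $\omega_i$ of $\omega$, independent of $\bA$. For vectors $\bxi_1,\dots,\bxi_l\in\R^m$, we write $\vb H_l\in\R^m$ for $H_l$ evaluated row by row.

\begin{lemma}[Steering]\label{lem:steer}
Using $2T-1$ matrix-vector products, $Steer$ produces $\bx\in\{\pm1\}^n$ and independent standard Gaussian vectors $\bxi_1,\dots,\bxi_T$, independent of $(\omega_i)$, such that
\[
\frac1{\sqrt n}\Big\|\bA\bx-\sum_{k=1}^T\sqrt{t_k-t_{k-1}}\,\bxi_k-\sum_{l=1}^{T-1}\vb H_l\Big\|\to0\quad\text{in probability.}
\]
\end{lemma}

To define the routine, put $\vb W=\sqrt n\bA$, $v_k=\sin(\pi t_k/2)$ and $c_l=\sqrt{v_{l+1}-v_l}$. Set $\theta_0=0$, and define $\theta_l$ by
\[
\sqrt{2/\pi}\,c_l\theta_l=\sqrt{\alpha\E H_l^2}.
\]
Condition~\eqref{eq:discrete} says that $\theta_l\le1$. Below, $\vb P_k$ and $\vb Q_k$ are the projections onto the spans of $\vb p_1,\dots,\vb p_k$ and $\vb q_1,\dots,\vb q_k$. Each occurrence of $\vb g$ is a fresh standard Gaussian vector.

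\begin{pseudocode}
{\bf Algorithm} $Steer$. Start with $\vb z_0=\bx^{(0)}=\vb 0$ and $\bzeta_0=\vb g$. For $k=1,\dots,T$:
\begin{enumerate}
\item Set $\vb z_k=\vb z_{k-1}+c_{k-1}\big(\theta_{k-1}\bzeta_{k-1}+(1-\theta_{k-1}^2)^{1/2}\vb g\big)$.
\item Set $\bx^{(k)}=2\Phi(\vb z_k/\sqrt{1-v_k})-1$ entrywise. For $k=T$, this means $\sign(\vb z_T)$.
\item Orthonormalize $\bx^{(k)}-\bx^{(k-1)}$ against $\vb q_1,\dots,\vb q_{k-1}$ to get $\vb q_k$.\\
Set $\bxi_k=(\vb I-\vb P_{k-1})\vb W\vb q_k+\vb P_{k-1}\vb g$.
\item If $k<T$, orthonormalize $\vb H_k$ (or $\vb g$, if $H_k=0$) against $\vb p_1,\dots,\vb p_{k-1}$ to get $\vb p_k$.\\
Set $\bzeta_k=(\vb I-\vb Q_k)\vb W^\top\vb p_k+\vb Q_k\vb g$.
\end{enumerate}
{\bf Output} $\bx=\bx^{(T)}$.
\end{pseudocode}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Condition on the history before any one product, and let $\vb P,\vb Q$ be the projections onto the directions already queried. The block $(\vb I-\vb P)\vb W(\vb I-\vb Q)$ is still a standard Gaussian matrix between the complementary subspaces. Hence each $\bxi_k$ and each $\bzeta_k$ is a standard Gaussian vector independent of the preceding history. The law of large numbers therefore applies to entrywise functions of these vectors.

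Write $z_k,x^{(k)},\zeta_l$ for one coordinate. Then $z_k\sim\cN(0,v_k)$, and $x^{(k)}$ is the Doob martingale of $x=\sign(z_T)$. Lemma~\ref{lem:gauss} gives $\E(x^{(k)})^2=t_k$. So the increments $\Delta_k=x^{(k)}-x^{(k-1)}$ are orthogonal, with variances $d_k=t_k-t_{k-1}$. The $H_l$ are orthogonal too. Up to errors of norm $o(1)$, it follows that
\[
\vb q_k=\frac{\bx^{(k)}-\bx^{(k-1)}}{\sqrt{nd_k}},\qquad \vb p_l=\frac{\vb H_l}{\sqrt{m\E H_l^2}}\quad(\text{if }H_l\ne0).
\]
Since $\bx$ lies in the span of the $\vb q_k$, we have $\bA\bx=\sum_k(\sqrt{d_k}+o(1))\vb W\vb q_k$. For $l<k$, the vector $\vb q_k$ is orthogonal to the range of $\vb Q_l$, so $\langle\vb p_l,\vb W\vb q_k\rangle=\langle\bzeta_l,\vb q_k\rangle$. Thus
\[
\vb W\vb q_k=\bxi_k-\vb P_{k-1}\bxi_k+\sum_{l<k}\langle\bzeta_l,\vb q_k\rangle\,\vb p_l .
\]
The norm of $\vb P_{k-1}\bxi_k$ is bounded in probability. After summing over $k$, the last terms contribute $\vb p_l$ with coefficient
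\[
\sqrt n\Big(\sum_{k>l}\E[\zeta_l\Delta_k]+o(1)\Big)=\sqrt n\big(\E[\zeta_lx]+o(1)\big)=\sqrt n\big(\sqrt{2/\pi}\,c_l\theta_l+o(1)\big).
\]
This equals $\sqrt{m\E H_l^2}+o(\sqrt n)$, which proves the lemma.
\end{proof}

\subsection{Refinement}

The second routine works in geometrically shrinking blocks, as in~\cite{KR98,ALS22}. It has to handle $Cs^2n$ endangered rows with noise of order $s$, for a large constant $C$. We gain the factor $C$ by choosing among $R$ columns at each step.

A \emph{group} consists of $R$ columns $\vb a_1,\dots,\vb a_R$ of $\bA$, with average $\bar{\vb a}$. \emph{Option $\ell$} assigns $-1$ to column $\ell$ and $+1$ to the others. It contributes
\[
(R-2)\bar{\vb a}+\vb w_\ell,\qquad\text{where }\vb w_\ell=-2(\vb a_\ell-\bar{\vb a}).
\]
The first term does not depend on the option, and $Steer$ will cancel it in advance. The \emph{deviations} $\vb w_1,\dots,\vb w_R$ are jointly independent of $\bar{\vb a}$.

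Given $s$, let $J$ be the largest integer with $2^{-J}s^2n\ge n^{1/4}$. Block $j\in\{0,\dots,J\}$ consists of $N_j=\lfloor2^{-j}s^2n\rfloor$ groups. The total number of groups is $N=(2-o(1))s^2n$.

\begin{lemma}[Refinement]\label{lem:refine}
There is an absolute constant $R$ such that the following holds for every fixed $s>0$. Let $\vb b\in\R^m$ and sets $\Theta_i$ of one or two points be independent of the deviations. Suppose that
\begin{equation}\label{eq:count}
\#\{i:\dist(b_i,\Theta_i)\le u\}\le10^4u^2n\qquad\text{for all }u\ge s.
\end{equation}
Then there are intervals $I_i$, determined by $b_i$ and $\Theta_i$, with $\dist(I_i,\Theta_i)\ge s/3$ and the following property. For any options in block $0$ fixed in advance, $Refine$ selects the other options so that, with high probability, $\vb b$ plus the sum of all selected deviations lies in $\prod_iI_i$.
\end{lemma}

Let $D_i=\max\{s,\dist(b_i,\Theta_i)\}$. Let $c_i$ be the first of $b_i$, $b_i+2s$, $b_i+4s$ whose distance from $\Theta_i$ is at least $s$. It exists because each threshold excludes at most one candidate. Then $\dist(c_i,\Theta_i)\ge D_i$. Set $I_i=[c_i-\frac23D_i,\,c_i+\frac23D_i]$, and define the boxes
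\[
\mathcal B_j=\{\vb z:|z_i|\le\gamma_jD_i\text{ for all }i\},\qquad \gamma_j=\tfrac12\big(1-2^{-(j+1)/4}\big),\qquad j\ge-1 .
\]
Let $\mu_R$ be the expected maximum of $R$ independent standard Gaussians.

\begin{pseudocode}
{\bf Algorithm} $Refine$. Start with $\vb z=\vb b-\vb c$, and add the deviations selected in block $0$.\\ For $j=1,\dots,J$:
\begin{enumerate}
\item Write the point of $\mathcal B_{j-1}$ nearest to $\vb z$ as $\vb z+E_{j-1}\vb u$, where $E_{j-1}\ge0$ and $\|\vb u\|=1$.
\item In each of the first $\lfloor E_{j-1}\sqrt n/(2\mu_R)\rfloor$ groups of block $j$, select the option that maximizes $\langle\vb w_\ell,\vb u\rangle$. In its other groups, select option $1$.
\item Add the selected deviations to $\vb z$.
\end{enumerate}
\end{pseudocode}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $E_j$ be the distance from $\vb z$ to $\mathcal B_j$ after block $j$, and let $\epsilon_j=2^{-j}s^2\sqrt n$. We prove by induction that $E_j\le C_1\epsilon_j$, where $C_1$ does not depend on $R$. We choose $R$ with $\mu_R\ge C_1$. Then step~2 asks for at most $N_j$ groups.

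We first bound the effect of Gaussian noise. Each deviation has covariance at most $(4/n)\vb I$. So a sum of $N_j$ deviations with fixed options has the form $\nu_j\vb g$, with $\vb g$ standard and $\nu_j^2\le4\cdot2^{-j}s^2$. Adding it to a point of $\mathcal B_{j-1}$ gives a point whose distance from $\mathcal B_j$ is at most
\[
F_j=\Big(\sum_i\big(\nu_j|g_i|-(\gamma_j-\gamma_{j-1})D_i\big)_+^2\Big)^{1/2}.
\]
Summing~\eqref{eq:count} over dyadic ranges of $D_i$ gives $\sum_i(s/D_i)^4\le6\cdot10^4s^2n$. By Lemma~\ref{lem:gauss} and the inequality $e^{-x}\le x^{-2}$,
\[
\E F_j^2\le4\cdot2^{-j}s^2\sum_i\exp\big(-c\,2^{j/2}D_i^2/s^2\big)\le C_2^2\epsilon_j^2,
\]
with absolute constants $c,C_2$. Also, $F_j$ has variance at most $\nu_j^2$.

By~\eqref{eq:count}, $\|\vb b-\vb c\|\le400\epsilon_0$. Hence $E_0\le400\epsilon_0+F_0$.

Now let $j\ge1$ and condition on the earlier blocks. The selections depend only on the components of the deviations along $\vb u$. These are independent of the orthogonal components. The block therefore adds
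\[
X\vb u+\nu_j\big(\vb g-\langle\vb g,\vb u\rangle\vb u\big)
\]
for a scalar random variable $X$. A maximizing group contributes mean $2\mu_R/\sqrt n$ to $X$, and every other group contributes mean zero. Each group contributes variance at most $4/n$, by Lemma~\ref{lem:gauss}. Thus $|\E X-E_{j-1}|\le2\mu_R/\sqrt n\le\epsilon_j$ for large $n$, and
\[
E_j\le|X-E_{j-1}|+\nu_j|\langle\vb g,\vb u\rangle|+F_j .
\]
Each of $X$, $\nu_j\langle\vb g,\vb u\rangle$ and $F_j$ has variance at most $4\cdot2^{-j}s^2$. By Chebyshev's inequality, all three are within $\epsilon_j$ of their means except with probability $12\cdot2^j/(s^2n)$. This closes the induction with $C_1=C_2+401$.

The failure probabilities sum to $O(n^{-1/4})$. At the end $E_J=O(n^{-1/4})$, so $|z_i|\le D_i/2+E_J\le\frac23D_i$ for every $i$.
\end{proof}

\subsection{Finding Collisions}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
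Take $R$ from Lemma~\ref{lem:refine}, and define $s$ by $2Rs^2=10^{-6}$. Reserve $RN$ columns for the groups. The remaining $n'$ columns form a matrix $\bA'$, and $n'/n\to\chi^2=1-10^{-6}$. The sum of $(R-2)\bar{\vb a}$ over all groups equals $(\nu+o(1))\vb o$. Here $\vb o$ is a standard Gaussian vector and $\nu^2\le10^{-6}$. We will run $Steer$ on $\sqrt{n/n'}\,\bA'$, which has density $\alpha/\chi^2$.

\emph{Choosing the functions $H_l$.} For each $\Theta$ in the list, take the processes of Definition~\ref{def:avoid} for the set $\Theta/\chi$ and this $s$. Let $t_l=1-0.999^l$ for $l<T$, and let $t_T=1$. Put
\[
\xi_l=\frac{B_{t_l}-B_{t_{l-1}}}{\sqrt{t_l-t_{l-1}}},\qquad Y_l=\int_{t_{l-1}}^{t_l}(\sigma-1)\,dB,\qquad\text{so that}\quad M_1=B_1+\sum_{l=1}^TY_l .
\]
By concavity, $\sin(0.999x)\ge0.999\sin x$ on $[0,\pi/2]$. So the integral of the budget over each time interval is at least $0.999^2$ times its integral over the preceding one. Therefore
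\begin{equation}\label{eq:slack}
\frac{\alpha}{\chi^2}\E Y_l^2\le0.993\int_{t_l}^{t_{l+1}}\cos(\pi t/2)\,dt\qquad(1\le l<T).
\end{equation}

Each $\xi_l$ is independent of the earlier pairs $(\xi_k,Y_k)$. By sampling from successive conditional laws, we may assume that $Y_l$ is a function of $(\Theta,\xi_1,U_1,\dots,\xi_l,U_l)$, where the $U_k$ are independent uniform variables. It still has conditional mean zero given $\Theta$ and the variables of index less than $l$.

Partition the range of each $\xi_k$ and $U_k$ into finitely many intervals. Let $\widetilde Y_l$ be the conditional expectation of $Y_l$ given $\Theta$ and the intervals that contain these variables. Each $\widetilde Y_l$ is given by a finite table. The $\widetilde Y_l$ are again martingale differences, and they satisfy~\eqref{eq:slack}. For large $T$ and fine enough partitions,
\begin{equation}\label{eq:approx}
\E\Big(M_1-B_1-\sum_{l<T}\widetilde Y_l\Big)^2\le s^4/2 .
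\end{equation}

Give row $i$ the side information $\omega_i=(\Theta_i,o_i,U_{i,1},\dots,U_{i,T})$. Set $H_1=\widetilde Y_1-(\nu/\chi)o$, and $H_l=\widetilde Y_l$ for $1<l<T$. These functions are orthogonal. The extra term in $H_1$ adds $\alpha\nu^2/\chi^4<3\cdot10^{-6}$ to the left side of~\eqref{eq:slack}. This is less than $0.007\int_{t_1}^{t_2}\cos(\pi t/2)\,dt$. So~\eqref{eq:discrete} holds at density $\alpha/\chi^2$.

\emph{The margins after steering.} Let $\bx'$ be the output of $Steer$, and let $\vb b=\bA'\bx'+\sum(R-2)\bar{\vb a}$. Let $\vb M$ be $M_1$ evaluated row by row. Lemma~\ref{lem:steer} and~\eqref{eq:approx} give $\|\vb b-\chi\vb M\|^2\le s^4m$ with high probability. For $u\ge s$, at most $u^2m$ rows then have $|b_i-\chi \vb M_i|>u$. Every other row with $\dist(b_i,\Theta_i)\le u$ has $\dist(\vb M_i,\Theta_i/\chi)\le4u$. By avoidance and the Glivenko--Cantelli theorem, with high probability there are at most $(3200u^2+s^2)m$ such rows, simultaneously for all $u\ge s$. Since $\alpha\le2$, condition~\eqref{eq:count} follows.

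\emph{The two completions.} The vector $\vb b$ is independent of the deviations. Run $Refine$ once with option $1$ throughout block $0$, and once with option $2$. Append the two assignments to $\bx'$ to obtain $\bx$ and $\by$. With high probability, both $\bA\bx$ and $\bA\by$ lie in $\prod_iI_i$. Their inputs are at Hamming distance between $2N_0$ and $2N$. So $0\le\bx^\top\by\le(1-3s^2)n$ for large $n$. Both routines use $O(n^2)$ operations.
\end{proof}

\section{Establishing Avoidability}\label{sec:avoid}

From here on the problem is one-dimensional.

\begin{theorem}[Avoidable Sets]\label{thm:avoid}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\kappa>0$, the set $\{-\kappa,\kappa\}$ is $1$-avoidable.
\item[(ii)] For every $\theta\in\R$, the set $\{\theta\}$ is $1$-avoidable.
\item[(iii)] The set $\{0\}$ is $2$-avoidable.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:sbp} and~\ref{thm:conj}]
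Each of the three families is closed under dilation, so Theorem~\ref{thm:reduction} applies. Set $\delta_0=3s^2$ and $\kappa_0=s/4$. Theorem~\ref{thm:sbp} follows from (i). For Theorem~\ref{thm:conj}(a), round every threshold to the nearest multiple of $s/2$ and use (ii). The rounding error is below $s/3$, so no true threshold lies between the two margins. Theorem~\ref{thm:conj}(b) follows from (iii).
\end{proof}

Throughout, $\tau=1-t$ and $\tau_0=0.16$. We study pairs of nonnegative functions through the equation and cost
\begin{equation}\label{eq:fp}
\partial_t\rho=\tfrac12\partial_x^2\eta,\qquad\qquad \cH(\rho,\eta)=\int_\R(\sqrt\eta-\sqrt\rho)^2\,dx .
\end{equation}
A \emph{supersolution} satisfies $\partial_t\rho\ge\frac12\partial_x^2\eta$ in the sense of distributions. It need not have finite mass. We build a supersolution for $\tau\le\tau_0$ and an exact solution for $\tau\ge\tau_0$, and then join them.

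\subsection{One Threshold}

The following solution comes from weighting Brownian paths by the absolute value of their endpoint, as in F\"ollmer's construction~\cite{Fol85}, and tracking the conditional mean of the endpoint. We verify its properties directly. Define
\[
(r_0,\dots,r_8)=(0.398,\ 0.408,\ 0.437,\ 0.493,\ 0.586,\ 0.735,\ 0.979,\ 1.319,\ 1.718),
\]
and let $r_j=r_8$ for $j>8$.

\begin{lemma}[Self-Similar Solution]\label{lem:profile}
There are smooth, even, positive functions $r,f$ on $\R$ such that:
\begin{enumerate}
\item[(a)] the pair $\big(\sqrt\tau\,r(x/\sqrt\tau),\ \sqrt\tau\,f(x/\sqrt\tau)\big)$ solves~\eqref{eq:fp};
\item[(b)] $\int_0^\infty(\sqrt f-\sqrt r)^2\,dy=\frac12$;
\item[(c)] $f(0)=\sqrt{8/\pi}$, and $f'\ge0$ on $[7/4,\infty)$;
\item[(d)] $r(y)\ge r_{\lfloor4y\rfloor}$ for $y\ge0$;
\item[(e)] $r(y)\le\frac32(1+|y|)$, and both $r$ and $f$ are within constant factors of $1+|y|$.
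\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(z)=\E|z+G|=z(2\Phi(z)-1)+2\phi(z)$. Put
\[
b=g'/g,\qquad \psi=z+b,\qquad w=\psi' .
\]
Since $g=zg'+g''$, we have $b'=1-zb-b^2$. It follows that
\begin{equation}\label{eq:ode}
w=2-b\psi,\qquad w'=(1-w)\psi-bw .
\end{equation}
For $z>0$ we have $b>0$ and $b'<1$, so $b<z$. Also $w(0)=2$. At a point $z>0$ with $w=2/3$, we would have $w'=(z-b)/3>0$. Hence $w$ never descends to $2/3$, and $2/3<w\le2$ everywhere. In particular, $\psi$ is an odd diffeomorphism of $\R$. For $y=\psi(z)$, define
\[
r(y)=g(z)/w(z),\qquad f(y)=g(z)w(z).
\]
Part (e) follows from the bounds on $w$ and from $\max\{|z|,\sqrt{2/\pi}\}\le g(z)\le|z|+1$.

Equation~\eqref{eq:ode} gives three identities, with derivatives taken in $z$:
\[
(gw)'=g(1-w)\psi,\qquad(g\psi)'=2g,\qquad(bgw)'=2g(w-1)^2 .
\]
The first says that $f'(y)=yr(y)-g\psi$. The second then gives $f''=yr'-r$, which is (a).

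For (b), note that $(\sqrt f-\sqrt r)^2\,dy=g(w-1)^2\,dz$. The function $bgw=g'w$ vanishes at $0$ and tends to $1$ at infinity. So the third identity gives the value $1/2$.

For (d), use $1-w=b^2-g''/g\le b^2$. For $z\ge0$ this gives $(1-w)\psi\le b(2-w)\le2bw$. Hence $(g/w)'=g\,(2bw-(1-w)\psi)/w^2\ge0$, and $r$ is nondecreasing on $[0,\infty)$. Part (d) now follows from these values:
\[
\begin{array}{c|ccccccccc}
z&0&0.125&0.25&0.39&0.54&0.71&0.92&1.16&1.43\\\hline
\psi\le&0&0.249&0.490&0.744&0.991&1.238&1.497&1.749&1.996\\
g/w\ge&0.398&0.408&0.437&0.493&0.586&0.735&0.979&1.319&1.718
\end{array}
\]

For (c), we have $f(0)=2g(0)$. For $y>0$, the derivative $f'(y)$ has the sign of $1-w$. Wherever $w=1$ and $z>0$, we have $w'=-b<0$. So once $w$ is below $1$, it stays below $1$. At $z=1.16$ we have $w<0.972$ and $\psi<7/4$.
\end{proof}

\subsection{Two Thresholds}

Let $d(x)=\dist(x,\Theta)$. Take $a=3/4$ in cases (i) and (iii) of Theorem~\ref{thm:avoid}, and $a=3/2$ in case (ii). For $0<\tau\le\tau_0$, define
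\begin{equation}\label{eq:fold}
\bar\rho_\tau(x)=a\sqrt\tau\,r\big(d(x)/\sqrt\tau\big),\qquad\bar\eta_\tau(x)=a\sqrt\tau\,f\big(d(x)/\sqrt\tau\big).
\end{equation}
There is one exception. In case (i), let $\tau_1=(4\kappa/7)^2$. When $\tau>\tau_1$ and $|x|<\kappa$, we use instead
\begin{equation}\label{eq:frozen}
\bar\rho_\tau(x)=a\sqrt{\tau_1}\;r_{\lfloor7d(x)/\kappa\rfloor},\qquad\bar\eta_\tau(x)=a\sqrt\tau\,f(0).
\end{equation}

\begin{lemma}[Supersolution]\label{lem:supersol}
In all three cases, $(\bar\rho,\bar\eta)$ is a supersolution and $\bar\rho_\tau\le3(d+\sqrt\tau)$. With $\alpha=1,1,2$ respectively,
\[
\alpha\,\cH(\bar\rho_\tau,\bar\eta_\tau)\le1.53\,\tau\le0.99\sin(\pi\tau/2)\qquad(0<\tau\le\tau_0).
\]
\end{lemma}

\begin{proof}
The pointwise bound follows from Lemma~\ref{lem:profile}(d,e). The last inequality holds at $\tau_0$, and hence below $\tau_0$ by concavity. In cases (ii) and (iii) the pair is an exact solution with cost $a\tau$, and $\alpha a=1.5$.

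Consider case (i) with $\tau<\tau_1$. The pair solves~\eqref{eq:fp} away from $x=0$. At the origin, $\partial_x^2\bar\eta$ has an atom of mass $-2af'(\kappa/\sqrt\tau)$. This mass is nonpositive because $\kappa/\sqrt\tau\ge7/4$. So the pair is a supersolution. Each side of each threshold costs at most $a\tau/2$, for a total of at most $1.5\tau$.

Now let $\tau>\tau_1$. On $(-\kappa,\kappa)$, both sides of~\eqref{eq:fp} vanish. At $\pm\kappa$, the function $\bar\eta$ is continuously differentiable in $x$, because $f'(0)=0$. So the pair is an exact solution. When $t$ increases through $1-\tau_1$, the function $\bar\rho$ jumps upward by Lemma~\ref{lem:profile}(d). A supersolution is allowed to do so.

It remains to bound the cost for $\tau>\tau_1$. The interval $(0,\kappa)$ consists of seven pieces of length $\sqrt{\tau_1}/4$. With $p=(\tau_1/\tau)^{1/4}\in(0,1)$, its cost is
\[
a\tau\cdot\frac{p^2}4\sum_{j=0}^6\Big(\sqrt{f(0)}-p\sqrt{r_j}\Big)^2\le a\tau\,p^2\big(2.793-3.312p+1.009p^2\big)\le0.52\,a\tau .
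\]
Here we used $\sum_{j\le6}r_j=4.036$ and $\sum_{j\le6}\sqrt{r_j}>5.245$. The polynomial is maximized on $[0,1]$ at its critical point near $0.869$, where its value is below $0.512$. The total cost is at most $2(0.5+0.52)a\tau=1.53\tau$.
\end{proof}

\subsection{Reaching the Supersolution}

Let $\rho_*$ be an even, bounded, compactly supported probability density. Define
\[
\eta_*(x)=\int_x^\infty y\rho_*(y)\,dy,\qquad S=\int_\R x^2\rho_*=\int_\R\eta_*,\qquad \Gamma=\frac1S\Big(\int_\R\sqrt{\rho_*\eta_*}\Big)^2 .
\]
By the Cauchy--Schwarz inequality, $\Gamma\le1$.

\begin{lemma}[Dilation]\label{lem:dilate}
Suppose that one of the following holds:
\[
\alpha=1,\quad\Gamma\ge0.79,\quad0.84\le S\le2.11;\qquad\text{or}\qquad\alpha=2,\quad\Gamma\ge0.88,\quad0.84\le S\le1.67 .
\]
Then~\eqref{eq:fp} has a weakly continuous probability solution on $0\le t\le0.84$ that starts at the point mass at $0$ and ends at $\rho_*$. It satisfies $\alpha\,\cH(\rho_t,\eta_t)\le0.99\cos(\pi t/2)$, and $\int\eta_t$ is positive and bounded.
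\end{lemma}

\begin{proof}
Let $q(t)>0$ be continuous, with $\int_0^{0.84}q^2=S$. Put $\lambda(t)^2=S^{-1}\int_0^tq^2$, and set
\[
\rho_t(x)=\frac1\lambda\,\rho_*(x/\lambda),\qquad\eta_t(x)=\frac{q^2}{S\lambda}\,\eta_*(x/\lambda).
\]
Both sides of~\eqref{eq:fp} equal $-(\lambda'/\lambda)\,\partial_x(x\rho_t)$. Moreover, $\int\eta_t=q^2$ and
\[
\cH(\rho_t,\eta_t)=1-2q\sqrt\Gamma+q^2=(q-\sqrt\Gamma)^2+1-\Gamma .
\]
Let $\beta(\tau)=0.99\sin(\pi\tau/2)/\alpha$. In both cases $\beta\ge1-\Gamma$ on $[\tau_0,1]$. So the cost is at most $\beta$ for each of the functions
\[
q=\sqrt\Gamma+\vartheta\sqrt{\beta-1+\Gamma},\qquad0\le\vartheta\le1 .
\]
We need a value of $\vartheta$ with $\int q^2=S$. At $\vartheta=0$ the integral is $0.84\,\Gamma\le S$. At $\vartheta=1$ it is
\[
0.84(2\Gamma-1)+\int_{\tau_0}^1\beta\,d\tau+2\sqrt\Gamma\int_{\tau_0}^1\sqrt{\beta-1+\Gamma}\,d\tau ,
\]
which increases with $\Gamma$. The last integrand is concave, so the trapezoid rule bounds its integral from below. We use the nodes $0.16,0.2,0.4,0.6,0.8,1$. The resulting lower bounds on the whole expression are
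\begin{align*}
0.487+0.610+1.777\cdot0.575&>2.11&&(\alpha=1,\ \Gamma=0.79),\\
0.638+0.305+1.876\cdot0.390&>1.67&&(\alpha=2,\ \Gamma=0.88).
\end{align*}
The intermediate value theorem gives $\vartheta$.
\end{proof}

\begin{lemma}[Matching Densities]\label{lem:match}
In each case of Theorem~\ref{thm:avoid}, there is a density $\rho_*\le\bar\rho_{\tau_0}$ that satisfies the hypothesis of Lemma~\ref{lem:dilate}.
\end{lemma}

\begin{proof}
In case (ii), $\bar\rho_{\tau_0}\ge0.6\,r_0>1/4.2$. Take the uniform density on $[-2.1,2.1]$. It has $S=1.47$ and $\Gamma=3\pi^2/32>0.92$.

We treat case (iii) as the value $\kappa=0$ of case (i). Let $h_\kappa=\min\{\kappa/7,0.1\}$. By~\eqref{eq:fold}, \eqref{eq:frozen} and Lemma~\ref{lem:profile}(d),
\begin{equation}\label{eq:lower}
\bar\rho_{\tau_0}(x)\ge
\begin{cases}
3h_\kappa\,r_{\lfloor(\kappa-x)/h_\kappa\rfloor},&0\le x<\kappa,\\
0.3\,r_{\lfloor10(x-\kappa)\rfloor},&x\ge\kappa .
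\end{cases}
\end{equation}
We use one density for all $\kappa$ in an interval $[u,v]$. Put $x_0=v+0.8$, fix a length $L$, and define $\rho_*$ on $[0,\infty)$ by
\begin{equation}\label{eq:shape}
\rho_*(x)=
\begin{cases}
3h_u\,r_{\lfloor(u-x)/h_u\rfloor},&0\le x<u,\\
3h_u\,r_0,&u\le x<v,\\
0.3\,r_{\lfloor10(x-v)\rfloor},&v\le x<x_0,\\
P\,\big(1-(x-x_0)/L\big)_+,&x\ge x_0 .
\end{cases}
\end{equation}
The height $P$ is determined by $\int_0^\infty\rho_*=1/2$. Both $h_\kappa$ and $(\kappa-x)/h_\kappa$ are nondecreasing in $\kappa$. So~\eqref{eq:lower} gives $\rho_*\le\bar\rho_{\tau_0}$ for every $\kappa\in[u,v]$, provided that $P\le0.3\,r_8=0.5154$.

The variance $S$ and the values of $\eta_*$ are integrals of piecewise polynomials. To bound $\Gamma$, we split $\int_0^\infty\sqrt{\rho_*\eta_*}$ at $v$ and $x_0$. The three parts are at least
\begin{align*}
J_1&=\sqrt{\eta_*(v)}\int_0^v\sqrt{\rho_*},\\
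J_2&=\frac1{20}\sum_{j=0}^7\sqrt{0.3\,r_j}\,\Big(\sqrt{\eta_*\big(v+\tfrac j{10}\big)}+\sqrt{\eta_*\big(v+\tfrac{j+1}{10}\big)}\Big),\\
J_3&=PL^{3/2}\Big(\tfrac4{35}\sqrt{\tfrac{x_0+L}2}+\tfrac27\sqrt{\tfrac{x_0}2+\tfrac L6}\Big).
\end{align*}
The first bound holds because $\eta_*$ is nonincreasing on $[0,\infty)$. The second holds because $\sqrt{\eta_*}$ is concave wherever $\rho_*$ is constant. The third part equals $PL^{3/2}\int_0^1y^{3/2}\sqrt{(x_0+L)/2-Ly/3}\,dy$, and $J_3$ results from replacing the last square root by its chord. Hence $\Gamma\ge4(J_1+J_2+J_3)^2/S$.

The table lists our choices of $L$ and the resulting values. Each bound on $S$ exceeds the true value by less than $0.002$.
\[
\begin{array}{cc|c|c|c|ccc|c}
u&v&L&P\le&S\le&J_1\ge&J_2\ge&J_3\ge&\Gamma\ge\\\hline
0&0&1.60&0.425&1.400&0&0.249&0.307&0.88\\\hline
0&0.1&1.60&0.425&1.623&0&0.259&0.317&0.81\\
0.1&0.2&1.60&0.420&1.845&0.022&0.268&0.322&0.81\\
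0.2&0.3&1.50&0.435&1.973&0.050&0.271&0.308&0.80\\
0.3&0.4&1.35&0.463&2.040&0.083&0.272&0.281&0.79\\
0.4&0.5&1.20&0.489&2.083&0.121&0.270&0.251&0.79\\
0.5&0.6&1.05&0.513&2.098&0.162&0.266&0.217&0.79\\
0.6&0.7&0.94&0.512&2.105&0.205&0.260&0.185&0.80\\
0.7&0.8&0.82&0.504&2.065&0.248&0.250&0.150&0.81\\
0.8&0.9&0.70&0.477&1.964&0.284&0.236&0.113&0.81\\
0.9&1.1&0.60&0.345&1.869&0.337&0.212&0.067&0.81
\end{array}
\]
The first row settles case (iii). The other rows settle case (i) for $\kappa\le1.1$.

For $\kappa\ge1.1$, take $u=1.1$, keep the first two lines of~\eqref{eq:shape}, and set $\rho_*=0$ beyond $v$. Normalization gives $v=2.647\ldots$. By~\eqref{eq:lower}, this density lies below $\bar\rho_{\tau_0}$ for every $\kappa\ge1.1$. It has $1.51<S<1.515$. The integral of $\sqrt{\rho_*\eta_*}$ over $[0,u]$ is at least $\sqrt{\eta_*(u)}\int_0^u\sqrt{\rho_*}>0.332$. Over $[u,v]$ it equals $\frac{0.3r_0}{\sqrt2}\int_u^v\sqrt{v^2-x^2}\,dx>0.226$. So $\Gamma>0.82$.
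\end{proof}

\subsection{Constructing the Martingale}

\begin{proof}[Proof of Theorem~\ref{thm:avoid}]
Fix $s\in(0,0.1)$. A superscript $\circ$ will denote convolution in $x$ with the density of $\cN(0,s^4)$. Convolution preserves solutions and supersolutions. It does not increase $\cH$, since $\sqrt{\rho^\circ\eta^\circ}\ge(\sqrt{\rho\eta})^\circ$ by the Cauchy--Schwarz inequality. We construct a process with $dX_t=\sigma_t\,dB_t$ and $X_0\sim\cN(0,s^4)$ on three consecutive time intervals.

\emph{The interval $[0,0.84]$.} Take the solution given by Lemmas~\ref{lem:dilate} and~\ref{lem:match}, and set $\sigma^2=\eta^\circ/\rho^\circ$. Lemma~\ref{lem:super} gives a process with densities $\rho_t^\circ$. Its cost is $\cH(\rho_t^\circ,\eta_t^\circ)$, so the budget condition holds. Its final density is $\rho_*^\circ\le\bar\rho_{\tau_0}^\circ$.

\emph{The interval $[0.84,1-s^2]$.} Set $\sigma^2=\bar\eta^\circ/\bar\rho^\circ$. On this interval, $\bar\rho$ and $\bar\eta$ are within constant factors of $1+|x|$, with constants depending on $\Theta$ and $s$. So $\sigma$ is bounded above, is bounded away from zero, and has bounded $x$-derivatives of all orders. It is smooth in $t$ except possibly at $1-\tau_1$. We continue $X$ as the strong solution of $dX_t=\sigma(t,X_t)\,dB_t$.

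We claim that the density of $X_t$ remains below $\bar\rho^\circ_{1-t}$. Fix a time $t'$ in the interval and a smooth, compactly supported function $F\ge0$. Let $U(t,x)=\E[F(X_{t'})\mid X_t=x]$. This function is nonnegative and solves $\partial_tU+\frac12\sigma^2\partial_x^2U=0$. It has Gaussian decay in $x$, as do its first two $x$-derivatives. Integration by parts gives
\[
\frac d{dt}\int U\bar\rho^\circ\,dx=\int U\big(\partial_t\bar\rho^\circ-\tfrac12\partial_x^2\bar\eta^\circ\big)\,dx\ge0 .
\]
The possible jump at $t=1-\tau_1$ is upward. Therefore
\[
\E F(X_{t'})=\int U(0.84,\cdot)\,\rho_*^\circ\le\int U(0.84,\cdot)\,\bar\rho_{\tau_0}^\circ\le\int F\,\bar\rho^\circ_{1-t'},
\]
which proves the claim. It follows that $\E(\sigma_t-1)^2\le\cH(\bar\rho_\tau^\circ,\bar\eta_\tau^\circ)$. Lemma~\ref{lem:supersol} now gives the budget condition.

\emph{The interval $[1-s^2,1]$.} Set $\sigma=1$, at no cost.

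It remains to check avoidance for $M_t=X_t-X_0$. The function $d$ is $1$-Lipschitz, and $\bar\rho_{s^2}\le3(d+s)$. After the two Gaussian convolutions, the density of $X_1$ is at most $3(d+3s)$. For $u\ge s$, the set $\{d\le2u\}$ has length at most $8u$, and the density on it is at most $15u$. Hence
\[
\Pr[d(M_1)\le u]\le\Pr[d(X_1)\le2u]+\Pr[|X_0|>u]\le120u^2+s^4/u^2\le200u^2 .\qedhere
\]
\end{proof}

\end{document}
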